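# The Price of Removing Steiner Nodes in Two Node-Disjoint Hop-Constrained Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a complete graph whose weights satisfy the triangle inequalities, and $d$ pairs of terminals, each sharing a terminal with another pair. Every pair must be joined by two node-disjoint paths of at most $L$ hops. We ask how much the optimum can increase when Steiner nodes are forbidden. For rooted demands the factor is at most 8. It can approach 2 when $L\ge3$, and our examples disprove the optimality constraints proposed by Diarrassouba, Kutucu and Mahjoub. For arbitrary demands, the worst factor is $\Theta(\sqrt{\log d/\log\log d})$ for every fixed $L\geq 3$, and no constant number of additional hops makes it bounded. When $L=3$ we determine the whole trade-off. If the network without Steiner nodes may use a fixed number $K\ge 3$ of hops, the worst factor is $\Theta(\sqrt{\log^{(j)}d/\log^{(j+1)}d})$, where $j=\lfloor K/2\rfloor$ and $\log^{(j)}$ is the $j$-fold logarithm. For a constant factor, $2\log^*d-O(1)$ hops are necessary and sufficient.

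*Keywords:* survivable network, node-disjoint paths, hop constraint, Steiner ratio, girth

## 1. Introduction

Let $G=(N,E)$ be a complete simple graph with weights $c\ge0$ satisfying the triangle inequalities, and let $D$ be a set of pairs of distinct nodes, called *demands*. For $L\ge2$, an *$L$-solution* is an edge set containing two internally node-disjoint $st$-paths of at most $L$ edges for each $\{s,t\}\in D$. The two node-disjoint hop-constrained survivable network design problem (TNHNDP) asks for the minimum weight $\mathrm{opt}_L$ of an $L$-solution. The nodes that occur in demands form the set $T$ of *terminals*, and the others are *Steiner nodes*. An instance is *rooted* if one node $s$ belongs to all demands. We write $c(F)=\sum_{e\in F}c(e)$ and $c(vv)=0$. Logarithms are in base 2.

Diarrassouba, Kutucu and Mahjoub [1] propose a way to dispose of Steiner nodes in rooted instances with $L=3$. By Theorem 9 of their report, a Steiner node that is not adjacent to $s$ in an optimal solution can be discarded. By their Corollary 10, the incidence vector $x$ of an optimal solution satisfies the *optimality constraints*

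$$x(su)\ \ge \sum_{v\in N\setminus\{s,u\}}x(uv)\qquad\text{for every Steiner node }u. \tag{1.1}$$

They find these constraints very effective in Branch-and-Cut, and they suggest demands with several sources for further study.

In this paper we determine how far such a reduction can go. It cannot be exact, as seven nodes show. Take a root $s$ and destinations $t_1,\dots,t_4$ at mutual distance 2, and two Steiner nodes at distance 1 from all other nodes. Joining both Steiner nodes to all terminals gives a solution of weight 10. Under (1.1), a Steiner node can only subdivide an edge $st_i$. Suppressing the Steiner nodes then leaves a connected multigraph on five nodes, with minimum degree at least 2 and edges of weight 2. A 5-cycle violates the hop limit, so the weight is at least 12.

The question is therefore how much is lost. Let $\mathrm{opt}^T_K$ be the minimum weight of a $K$-solution that uses no Steiner node. Throughout, we assume that **every demand shares a terminal with another demand**. Otherwise a single remote demand, which needs a third node for its second path, makes the loss unbounded for a trivial reason. For $d\ge2$, let $\rho(d,L,K)$ be the least number such that

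$$\mathrm{opt}^T_K\le\rho(d,L,K)\,\mathrm{opt}_L$$

for all instances with at most $d$ demands.

The classical ratios of this kind are constants. The ratio is 2 for trees, and Monma, Munson and Pulleyblank [2] prove the bound $4/3$ for two-connected networks. It remains constant for trees of bounded depth; see Elkin and Solomon [3].

For arbitrary demands, the best upper bound we know of comes from the 0-extension problem, in which each Steiner node is moved to a terminal. Such a move does not increase hop counts. Hence Fakcharoenphol et al. [4] give a ratio $O(\log d/\log\log d)$ when one path per demand is required. The integrality gap behind this bound is $\Omega(\sqrt{\log |T|})$ by Călinescu, Karloff and Rabani [5], and $\Omega(\log^{2/3}|T|)$ by Schwartz and Tur [6]. These gaps do not give lower bounds on $\rho$, since a network on the terminals need not be an image of the Steiner network. Indeed, we show that the true ratio is of smaller order than the gap in [6]. We are not aware of an earlier unbounded lower bound on $\rho$.

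Put $\lambda_0(d)=d$ and

$$\lambda_{i+1}(d)=\max\{2,\log\lambda_i(d)\},\qquad \varphi_j(d)=\sqrt{\lambda_j(d)/\lambda_{j+1}(d)}.$$

Thus $\varphi_1(d)=\sqrt{\log d/\log\log d}$ for $d\geq16$. Our main result is the following. Here and below, all implied constants are absolute.

**Theorem 1.**

1. *For every $K\ge3$, $\rho(d,3,K)=\Theta(\varphi_{\lfloor K/2\rfloor}(d))$.*
2. *$\rho(d,2,2)=O(1)$, and $\rho(d,L,L)=O(\varphi_1(d))$ for every $L\ge3$. The latter bound is tight whenever $3\le L\le3+\varphi_1(d)^2/100$.*
3. *For all fixed $K\ge L\ge3$, $\rho(d,L,K)$ tends to infinity with $d$.*

By the first statement, $\rho(d,3,K)$ is bounded exactly when $K\ge2\log^*d-O(1)$. The lower bounds persist if Steiner nodes of any fixed maximum degree are allowed.

Several ingredients have earlier sources. Attaching terminals to a graph by long pendant edges is the device of [5]. The use of linear algebra modulo 2 to show that a graph of large girth cannot be imitated with fewer edges is in the spirit of Rabinovich and Raz [7]; see also [6]. The upper bound uses the ball growing of Awerbuch [8], repeated on sparser and sparser sets of centers as in the hierarchies of Thorup and Zwick [9].

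Section 2 treats rooted demands. Section 3 proves the lower bounds of Theorem 1, and Section 4 proves the upper bounds. Section 5 lists some open questions.

## 2. Rooted Demands

### 2.1. Sealed Leaves

Our examples are obtained by *placing* the nodes of $G$ at the vertices of an auxiliary graph with edge lengths. The weight $c(xy)$ is the distance between the places of $x$ and $y$. Several nodes may share a place. Adding a small constant to every weight makes the weights positive and changes the ratios arbitrarily little.

Let $R$ be a complete $q$-ary tree of depth $h$ that either is the whole auxiliary graph or is attached to the rest by a single edge at its root. Let $w_i$ be the length of the edge above a vertex of depth $i$. A node is *below* a vertex $x$ if it is placed at $x$ or at a descendant of $x$.

Fix $F\subseteq E$. A non-root vertex $x$ of $R$ *leaks* if an edge of $F$ joins a node below $x$ to a node that is not below the parent of $x$. A leaf is *sealed* if neither it nor any of its ancestors leaks. Two facts follow directly.

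* **(S1)** A walk in $F$ of $i\le h$ edges that starts at a sealed leaf stays below the ancestor of depth $h-i$ of that leaf.
* **(S2)** An edge that makes a vertex of depth $i$ leak has weight at least $w_{i-1}$. It does so for at most two vertices of depth $i$, one for each of its ends.

### 2.2. The Price of the Optimality Constraints

**Theorem 2.** *For $L\ge3$ and $\varepsilon>0$, there is a rooted instance in which every $L$-solution whose Steiner nodes are all adjacent to the root has weight at least $(2-\varepsilon)\,\mathrm{opt}_L>0$.*

**Proof.** Take a complete $q$-ary tree of depth $L$, with $n=q^L$ leaves. Let $w_L=1$ and $w_i=q^{L-i-1/2}$ for $1\le i<L$. Place $s$ at the root, one destination at each leaf, and two Steiner nodes at every other vertex. Two copies of the tree form a solution, so $\mathrm{opt}_L\le2n(1+L/\sqrt q)$.

Let $F$ be a solution as in the statement, with $c(F)\le4n$. No vertex of depth 1 leaks. For $i\ge2$, by (S2), the leaking vertices of depth $i$ have at most $8nq^{L-i}/w_{i-1}=8n/\sqrt q$ leaves in their subtrees. Hence at least $n(1-8L/\sqrt q)$ destinations are sealed.

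By (S1), a sealed destination $t$ is at least $L$ hops from $s$. Consider its two neighbors on its two paths. They lie below the parent of $t$ and are at most $L-1$ hops from $s$, so they are not sealed destinations. They are not Steiner nodes either, since $t$ would then be two hops from $s$. Thus $t$ has two edges of weight 2 to unsealed destinations. This gives $c(F)\ge4n(1-8L/\sqrt q)$, and it suffices to take $q$ large. ■

It follows that Theorem 9 of [1] is false. If it held, we could repeatedly delete a Steiner node that is not adjacent to $s$ in an optimal solution, without changing the optimum. The final optimal solution would contradict Theorem 2. The proof in [1] assumes that each terminal lies on a cycle of at most four edges through $s$, whereas two 3-hop paths may form a cycle of six edges.

### 2.3. A Constant Upper Bound

**Theorem 3.** *Every rooted instance satisfies $\mathrm{opt}^T_L\le8\,\mathrm{opt}_L$ for all $L\ge2$.*

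**Proof.** The first step is the usual contraction of a Steiner tree. Take a breadth-first tree from $s$ in an optimal solution, pruned so that its leaves are terminals. For a terminal $v$, put $f(v)=v$ and $\ell(v)=0$. For a Steiner node $u$, choose a child $v$ minimizing $c(uv)+\ell(v)$, let $\ell(u)$ be this minimum, and put $f(u)=f(v)$.

Under $f$, the chosen edges vanish. Any other edge $uv$, with $u$ the parent, becomes an edge of weight at most $2(c(uv)+\ell(v))$. This is twice the weight of the tree path from $u$ to $f(v)$, and these paths are edge-disjoint. We obtain a spanning tree $Q$ of $T$ with depth at most $L$ and $c(Q)\le2\,\mathrm{opt}_L$.

For each non-leaf $u$ of $Q$, let $u^*$ be a nearest child. For each edge $uv$ of $Q$ with parent $u$, add the edge $u^*v$ if $v\ne u^*$, and the edge $uv^*$ if $v$ is not a leaf. Call the result $F$. We have $c(u^*v)\le2c(uv)$ and $c(uv^*)\le c(uv)+c(vv^*)$. Counting the tree itself, each edge $uu^*$ is charged at most three times and each other edge of $Q$ at most four times. So $c(F)\le4c(Q)$.

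Color $T$ red and blue by parity of depth. Let $s,v_1,\dots,v_l=t$ be a path of $Q$. Choosing the red node of $\{v_i,v_i^*\}$ for each $1\le i<l$ gives a walk in $F$. This walk contains an $st$-path of at most $L$ edges whose inner nodes are red. There is likewise a blue path. These two paths are as required unless both equal the edge $st$. Since $|T|\ge3$, the construction puts every edge of $F$ at $s$ in a triangle, which settles this case. ■

## 3. Lower Bound for Multiple Sources

### 3.1. Construction

Fix integers $\Delta\ge4$, $j\ge1$ and $h\ge0$. Define

$$b_0=0,\qquad \theta_i=2^{i+2}\Delta^{2+b_{i-1}},\qquad b_i=b_{i-1}+\theta_i,\qquad g=4b_j+6.$$

By the theorem of Erdős and Sachs [10], there is a $\Delta$-regular graph of girth at least $g$ with at most $4\sum_{i=1}^{g-2}(\Delta-1)^i\le\Delta^g$ vertices. Let $\Gamma$ be a component of such a graph, with $n$ vertices. We call these vertices *sites*, and we give the edges of $\Gamma$ length 1.

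For each site $v$, take a complete $q$-ary tree $R_v$ of depth $h$, where $q=2\Delta^2h^2$. If $h=0$, this tree is a single vertex, which is both root and leaf. Join its root to $v$ by an edge of length $w_0=\Delta$, and put $w_i=1/(hq^i)$ for $1\le i\le h$. The resulting auxiliary graph has total length at most $n\Delta/2+n\Delta+n\le2n\Delta$.

Place two Steiner nodes at every vertex. Place also one terminal at every vertex that is a root or a leaf of some $R_v$. For each ordered pair $(u,v)$ of adjacent sites, create a demand between each leaf terminal of $R_u$ and the root terminal of $R_v$. Every terminal is then in at least $\Delta$ demands.

The edges between nodes placed at adjacent vertices form an $(h+3)$-solution. Since each vertex carries at most three nodes,

$$\mathrm{opt}_{h+3}\le18n\Delta. \tag{3.2}$$

### 3.2. Networks with Steiner Nodes of Small Degree

**Lemma 4.** *Suppose that $F\subseteq E$ joins each demand by a path of at most $h+2j+1$ edges, and that every Steiner node has degree at most $\Delta/16$ in $F$. Then $c(F)\ge n\Delta^2/8$.*

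**Proof.** Suppose that $c(F)<n\Delta^2/8$. A node placed at $v$ or in $R_v$ is said to have site $v$. For each $e\in F$, fix a shortest path $P_e$ of $\Gamma$ between the sites of its ends. Note that $|P_e|\le c(e)$. Call $e$ *crossing* if $P_e$ has an edge.

At most $2n\cdot\Delta/16$ edges of $F$ have an end placed on $\Gamma$. Every other crossing edge has weight at least $2\Delta$, so there are fewer than $n\Delta/16$ of these. Hence

$$F\text{ has fewer than }n\Delta/4\text{ crossing edges.} \tag{3.3}$$

We now discard two kinds of sites.

First, discard $u$ if $R_u$ has no sealed leaf. This cannot happen if $h=0$. If $h\geq1$, by (S2), the total number of unsealed leaves is at most

$$\sum_{i=1}^h 2c(F)\,hq^{i-1}\,q^{h-i}<\frac{n\Delta^2h^2q^{h-1}}4=\frac{nq^h}8.$$

So fewer than $n/8$ sites are discarded.

Second, discard $u$ if, for some $1\le i\le j$, an edge $e\in F$ with $|P_e|>\theta_i$ has an end whose site is within distance $b_{i-1}$ of $u$. There are at most $c(F)/\theta_i$ edges with $|P_e|>\theta_i$, and a ball of radius $b$ in $\Gamma$ has at most $2\Delta^b$ vertices. The number of sites discarded in this way is at most

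$$\sum_{i=1}^j\frac{4c(F)\Delta^{b_{i-1}}}{\theta_i}<\sum_{i\ge1}\frac n{2^{i+3}}=\frac n8.$$

Thus at least $n\Delta/2-n\Delta/4=n\Delta/4$ edges of $\Gamma$ have no discarded end. Let $uv$ be one of them. Take a path $x_0,\dots,x_l$ in $F$, with $l\le h+2j+1$, from a sealed leaf terminal of $R_u$ to the root terminal of $R_v$.

By (S1), the nodes $x_0,\dots,x_h$ have site $u$. Let $1\le i\le j$. If the site of $x_{h+i-1}$ is within $b_{i-1}$ of $u$, then the next edge $e$ has $|P_e|\le\theta_i$, since $u$ was not discarded. By induction, the site of $x_{h+i}$ is within $b_i$ of $u$, whenever this node exists. In the same way, the site of $x_{l-i}$ is within $b_i$ of $v$. These indices cover the path, so all its sites are within $b_j+1$ of $u$.

For each edge $e$ of the path, $P_e$ therefore has at most $2b_j+2$ edges and lies in the ball of radius $2b_j+2$ around $u$. By the choice of $g$, this ball induces a tree. The sum modulo 2 of these paths $P_e$ is an edge set of that tree whose vertices of odd degree are $u$ and $v$. So it is the single edge $uv$.

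Consequently, the span over $GF(2)$ of the incidence vectors of the paths $P_e$ contains at least $n\Delta/4$ distinct unit vectors. This contradicts (3.3). ■

### 3.3. Choice of the Parameters

**Theorem 5.** *Let $3\le L\le K$ and $j=\lfloor(K-L+3)/2\rfloor$. If $L\le3+\varphi_j(d)^2/100$, then $\rho(d,L,K)\ge\varphi_j(d)/1440$.*

**Proof.** Write $\varphi=\varphi_j(d)$ and $\lambda_i=\lambda_i(d)$. A unit triangle with two demands shows that $\rho\ge1$, so we may suppose that $\varphi\ge40$.

Take $h=L-3$ and $\Delta=\lfloor\varphi/8\rfloor\ge\varphi/10$. Then $K\le h+2j+1$. By (3.2) and Lemma 4, $\mathrm{opt}^T_K/\mathrm{opt}_L\ge\Delta/144$. It remains to check that the instance has at most $d$ demands.

Since $h\le\Delta^2$, each tree has at most $\Delta^{7\Delta^2}\le\Delta^{b_1}$ leaves. Put $\beta_i=8b_i\log\Delta$. The number of demands is at most

$$\Delta^{g+1+b_1}\le\Delta^{8b_j}=2^{\beta_j}.$$

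For $i\ge1$ we have $b_i\ge i+3$, so $b_{i+1}\le\Delta^{2b_i+3}$ and $\beta_{i+1}\le\Delta^{2b_i+5}\le2^{\beta_i}$. Moreover,

$$\beta_1=64\Delta^2\log\Delta\le\varphi^2\lambda_{j+1}=\lambda_j.$$

As $\lambda_j>2$, we have $\lambda_{i-1}=2^{\lambda_i}$ for $1\le i\le j$. By induction $\beta_j\le\lambda_1$, and so $2^{\beta_j}\le d$. ■

Taking $L=3$, taking $K=L$, and letting $d$ grow with $K$ and $L$ fixed give the three lower bounds of Theorem 1.

## 4. Matching Upper Bounds

We may suppose that all weights are positive, by adding $\varepsilon$ to each of them and letting $\varepsilon$ tend to 0. Choose one path of at most $L$ edges for each demand in an optimal $L$-solution, and let $H$ be the union of these paths. Then $c(H)\le\mathrm{opt}_L$, and $H$ has $m\le d(L+1)$ nodes. By our assumption on the demands, each component of $H$ contains at least three terminals.

For $v\in N$, let $a(v)>0$ be the third smallest of the numbers $c(vt)$, $t\in T$. At most two terminals are at distance less than $a(v)$ from $v$, and $|a(u)-a(v)|\le c(uv)$. Define

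$$\hat c(uv)=c(uv)+a(u)+a(v).$$

We write $u\sim v$ in an edge set if $u=v$ or $uv$ belongs to it. Consecutive repeated nodes in a walk are ignored.

### 4.1. Projection onto the Terminals

**Lemma 6.** *If $F\subseteq E$ joins each demand by a walk of at most $K$ edges, where $K\geq 2$, then $\mathrm{opt}^T_K=O(\hat c(F))$.*

**Proof.** Color a minimum spanning tree of $T$ properly in red and blue. Each terminal then has a nearest other terminal of the opposite color.

For $v\in N$, let $\Pi(v)$ consist of three terminals nearest to $v$, together with such a neighbor of the first of them. This set has three or four members, all within $3a(v)$ of $v$. It contains both colors, and it contains $v$ if $v\in T$.

Let $F'$ be the union of the complete graphs on $\Pi(u)\cup\Pi(v)$ for $uv\in F$. Then $c(F')=O(\hat c(F))$. Consider a demand $\{s,t\}$. If $st\in F'$, this edge lies in a triangle of $F'$ and we are done. Otherwise, replace each inner node $v$ of the $st$-walk by a red member of $\Pi(v)$. The new walk contains an $st$-path of at most $K$ edges with red inner nodes. In the same way we obtain a path with blue inner nodes. The two paths are distinct and internally disjoint. ■

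We cannot simply take $F=H$, because $\hat c(e)$ may be much larger than $c(e)$. Call an edge $uv$ of $H$ *long* if $c(uv)\ge\min\{a(u),a(v)\}/100$, and *short* otherwise.

**Lemma 7.** *There is a set $X$ of nodes of $H$, containing the terminals and the ends of the long edges, such that $\sum_{x\in X}a(x)=O(c(H))$ and every node $v$ of $H$ is within $a(v)/100$ of some $\omega(v)\in X$. We take $\omega(v)=v$ for $v\in X$.*

**Proof.** Each end $u$ of a long edge $e$ satisfies $a(u)\le101c(e)$. So these nodes contribute $O(c(H))$.

Next, let $Z$ be a set of nodes of $H$ and let $0<\eta\le1$. Suppose that each node lies in at most two of the balls $\{v:c(xv)<\eta a(x)\}$, $x\in Z$. We claim that

$$\sum_{x\in Z}a(x)\le4c(H)/\eta. \tag{4.4}$$

Put $f_x(v)=\max\{0,\eta a(x)-c(xv)\}$. The component of $x$ in $H$ contains three terminals, and $f_x$ vanishes at one of them. Hence $\eta a(x)\le\sum_{uv\in H}|f_x(u)-f_x(v)|$. An edge $uv$ contributes at most $c(uv)$ to this sum, and it contributes for at most four nodes $x$. This proves (4.4).

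The claim applies to $Z=T$ with $\eta=1/2$. Indeed, suppose that three of the balls meet, and let $x$ be the center with largest $a(x)$. Then all three centers are at distance less than $a(x)$ from $x$, which is impossible.

Finally, scan the nodes $v$ of $H$ by nondecreasing $a(v)$. Put $v$ into a set $W$ unless $W$ already contains a node within $a(v)/100$ of $v$. With $\eta=1/200$, the balls around the nodes of $W$ are disjoint, so (4.4) applies to $W$. Let $X$ consist of $T$, $W$ and the ends of the long edges. ■

### 4.2. Hubs

**Lemma 8.** *Let $Y\subseteq N$ and $r>0$, and let $\Delta\ge2$ and $k\ge1$ be integers. There are a map $z:Y\to Y$, a set $Y'\subseteq Y$ and a set $M$ of edges within $Y$ such that:*

1. *$|Y'|\le|Y|/\Delta^k$ and $|M|\le\Delta|Y|$;*
2. *each edge of $M$ has weight at most $2kr$, and $y\sim z(y)$ in $M$ for all $y\in Y$;*
3. *if $x,y\in Y$ and $c(xy)\le r$, then $z(x)\sim y$ in $M$, or $z(y)\sim x$ in $M$, or both $z(x)$ and $z(y)$ belong to $Y'$.*

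**Proof.** Start with $U=Y$, and write $B(w,i)=\{y\in U:c(wy)\le ir\}$ for the current set $U$. As long as some $w\in U$ and some integer $0\le i<k$ satisfy $|B(w,i+1)|\le\Delta|B(w,i)|$, do the following. Join $w$ to all other nodes of $B(w,i+1)$, set $z=w$ on $B(w,i)$, and remove $B(w,i)$ from $U$. This creates at most $\Delta$ edges per removed node.

When the process stops, $|B(w,k)|\ge\Delta^k$ for all $w\in U$. Let $Y'$ be a maximal subset of $U$ with mutual distances greater than $2kr$. The sets $B(w,k)$, $w\in Y'$, are disjoint. For $y\in U$, choose $z(y)\in Y'$ within $2kr$ of $y$, and join the two if they differ. Statements 1 and 2 follow.

If $x$ and $y$ both remain in $U$, the last alternative of statement 3 holds. Otherwise, say that $x$ was removed in $B(w,i)$ while $y$ was still in $U$. Then $y\in B(w,i+1)$, so $z(x)=w\sim y$. ■

We iterate this lemma. A *scheme* on $Y_0\subseteq N$ is given by $r_0>0$ and positive integers $k_1,\dots,k_p$, with $p\ge2$, such that

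$$\Delta^{k_1+\dots+k_p}>|Y_0|. \tag{4.5}$$

For $i=1,\dots,p$, apply Lemma 8 to $Y_{i-1}$, $r_{i-1}$ and $k_i$. Denote the output by $z_i,Y_i,M_i$, and put $r_i=5k_ir_{i-1}$. The edges of the scheme are those of $M_1\cup\dots\cup M_p$. By (4.5), $Y_p=\emptyset$.

For $x\in Y_0$, put $x^0=x$, and put $x^i=z_i(x^{i-1})$ as long as $x^{i-1}\in Y_{i-1}$. The *hubs* of $x$ are those of $x^0,x^1,x^2$ that are defined. They lie in $Y_0$, within $r_2$ of $x$.

**Lemma 9.** *If $x,y\in Y_0$ and $c(xy)\le r_0$, the scheme contains a walk of at most $\max\{1,2p-4\}$ edges from a hub of $x$ to a hub of $y$.*

**Proof.** Let $i\le p$ be the largest index for which $x^{i-1}$ and $y^{i-1}$ are defined and belong to $Y_{i-1}$. Since $r_l\ge(4k_l+1)r_{l-1}$ for each $l$, induction gives $c(x^{i-1}y^{i-1})\le r_{i-1}$. By the choice of $i$, the last alternative in statement 3 of Lemma 8 fails. So, by symmetry, we may suppose that $x^i\sim y^{i-1}$ in $M_i$.

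If $i\le2$, these two nodes are hubs. Otherwise $x^2,\dots,x^i,y^{i-1},\dots,y^2$ is a walk of at most $2i-4$ edges. ■

Now let $\Delta\ge10$, and suppose that $A\le a(y)<4A$ for all $y\in Y_0$. We use two kinds of schemes.

* A *fine* scheme has $r_0=2A/\Delta$, $k_1=1$, $k_2=\Delta^2$, and $k_{i+1}=\Delta^{k_i-1}$ for $i\ge2$.
* A *coarse* scheme has $r_0=2A$, $p=3$ and $(k_1,k_2,k_3)=(1,1,\Delta^2)$.

In both cases $r_2\le50\Delta A$.

**Lemma 10.** *The edges of a fine or coarse scheme have total $\hat c$-weight $O(\Delta A|Y_0|)$, independently of $p$.*

**Proof.** Put $n_i=|Y_0|\Delta^{-(k_1+\dots+k_i)}$. Then $\hat c(M_i)\le\Delta n_{i-1}(r_i+8A)$ and $\sum_i n_{i-1}\le2|Y_0|$. It suffices to bound the sum of the numbers $\gamma_i=n_{i-1}r_i/(A|Y_0|)$.

For a coarse scheme these numbers are $10$, $50/\Delta$ and $250$. For a fine scheme, $\gamma_1=10/\Delta$ and $\gamma_2=50$. For $i\ge2$ we then have $\gamma_{i+1}/\gamma_i=5k_{i+1}/\Delta^{k_i}=5/\Delta\le1/2$. ■

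### 4.3. Rerouting the Demands

**Theorem 11.** *We have (a) $\rho(d,L,L)=O(\varphi_1(d))$ for $L\ge3$; (b) $\rho(d,3,K)=O(\varphi_{\lfloor K/2\rfloor}(d))$ for $K\ge3$; and (c) $\rho(d,2,2)=O(1)$.*

**Proof.** In (a) we may suppose that $L<2d$. Otherwise, double a spanning tree of each component of $H$ and shortcut it to a cycle on its terminals. These cycles have between 3 and $2d$ nodes, so they form an $L$-solution of weight at most $2c(H)$.

Put $j=1$ in (a) and $j=\lfloor K/2\rfloor$ in (b). Let $\Delta\ge10$ be the least integer with $(\Delta^2-1)\log\Delta\ge2\lambda_j(d)$. Then $\Delta=O(\varphi_j(d))$.

Take $X$ from Lemma 7. For each $A\in\{2^i:i\in\mathbb Z\}$, let $X_A=\{x\in X:A\le a(x)<4A\}$. On each nonempty $X_A$, build a fine scheme with $p=j+1$. In (a), build also a coarse scheme.

We check (4.5). In (a), $\Delta^{\Delta^2}\ge10d^2>m$. In (b), put $e_i=(k_i-1)\log\Delta$. Then $e_2\ge\lambda_j(d)$, and $e_{i+1}=(2^{e_i}-1)\log\Delta\ge2^{e_i}$ for $i\ge2$. Hence $e_{j+1}\ge\lambda_1(d)$ and $\Delta^{k_{j+1}}\ge10d>m$.

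Each $x\in X$ belongs to two sets $X_A$. Let $S(x)$ be the set of its hubs in all the schemes. This set contains $x$ and has at most 12 members. Each member $y$ satisfies $c(xy)\le50\Delta a(x)$ and $a(y)\le4a(x)$. Let $F$ consist of:

1. the edges of all the schemes;
2. the edges from each $x\in X$ to the other nodes of $S(x)$;
3. the edges $xt$ with $x\in X$, $t\in T$ and $c(xt)<a(x)$;
4. all edges between $S(u)$ and $S(v)$, for each long edge $uv$;
5. the edges $uv$ of $H$ with $c(uv)\ge\min\{a(u),a(v)\}/\Delta$.

The first three groups have $\hat c$-weight $O(\Delta\sum_{x\in X}a(x))$. For group 1 this is Lemma 10, and group 3 has at most two edges for each $x$. In the last two groups, each edge $e$ of $H$ gives rise to $\hat c$-weight $O(\Delta c(e))$. By Lemma 7,

$$\hat c(F)=O(\Delta\,c(H)). \tag{4.6}$$

We record how the schemes are used. Let $x,y\in X$ satisfy $c(xy)\le\mu=\min\{a(x),a(y)\}$. Choose $A$ with $A\le\mu<2A$. Then $x,y\in X_A$ and $c(xy)\le2A$, so Lemma 9 applies to $x,y$ in the coarse scheme. If $c(xy)\le\mu/\Delta$, it applies in the fine scheme.

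Also, if $u$ and $v$ are joined by a path of at most seven short edges, then

$$c(uv)\le\min\{a(u),a(v)\}/10. \tag{4.7}$$

Indeed, $a$ grows by a factor of at most $1.01$ along a short edge, and $1.01^7-1<1/10$.

Consider the path chosen in $H$ for a demand $\{s,t\}$. A *run* is a maximal subpath consisting of one or more short edges. The ends of a run belong to $X$. We replace a run from $u$ to $v$ with $l$ edges by a walk in $F$ from a node of $S(u)$ to a node of $S(v)$. There are four cases.

*Case 1. $l\le3$ and the run contains $s$ or $t$.* By (4.7), the edge $uv$ is in group 3, and we use it.

*Case 2. $l=1$ and the run avoids $s$ and $t$.* If $uv$ is in group 5, we keep it. Otherwise a fine scheme gives a walk of at most $\max\{1,2j-2\}$ edges.

*Case 3. $l\in\{2,3\}$ and the run avoids $s$ and $t$.* By (4.7), a coarse scheme gives a walk of at most two edges.

*Case 4. $l\ge4$.* Cut the run into pieces of four to seven edges. For a piece from $u'$ to $v'$, put $x=\omega(u')$, $y=\omega(v')$ and $\nu=\min\{a(u'),a(v')\}$. By (4.7) and Lemma 7, $c(xy)\le\nu/5$ and $a(x),a(y)\ge0.99\nu$. A coarse scheme and two edges of group 2 therefore join $x$ to $y$ with at most four edges. Concatenating these walks, we join $u=\omega(u)$ to $v=\omega(v)$ with at most $l$ edges.

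Each end $u$ of a long edge of the path is an end of at most one run. If it is, the replacement of that run selects a node of $S(u)$. If not, select $u$ itself. Group 4 now replaces every long edge by at most one edge between the selected nodes. The nodes $s$ and $t$ have not moved, so we obtain an $st$-walk in $F$.

In (a) we have $j=1$ and no run becomes longer, so the walk has at most $L$ edges. In (b) only Cases 1 and 2 occur, and Case 2 can concern only the middle edge. The walk then has at most $\max\{3,2j\}\le K$ edges. In both situations, Lemma 6 and (4.6) give the result.

Finally, if $L=2$, only Case 1 occurs. It suffices to let $F$ consist of the long edges and group 3. Then $\hat c(F)=O(c(H))$, and Lemma 6 gives (c). ■

Theorems 5 and 11 together prove Theorem 1.

## 5. Conclusion

We have measured the loss caused by removing Steiner nodes from metric instances of the TNHNDP. For rooted demands and $L\ge3$, the worst factor lies between 2 and 8. For several sources it is unbounded. We have determined its order for every fixed $L\ge3$ and, when $L=3$, for every relaxation of the hop limit.

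Lemma 4 and the graph $H$ of Section 4 use only one path per demand. Hence Theorem 1 also holds, under the same assumptions, for the problem with two edge-disjoint paths and for the hop-constrained Steiner forest problem. Our examples use general metrics, so we make no claim about the Euclidean test instances of [1].

Some questions remain. The exact constant for rooted demands is not known. For $K>L\ge4$, we have not determined in general whether Theorem 5 is tight. It would also be useful to express the ratio in terms of the number of sources instead of the number of demands.
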